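# Exact Performance of Social Learning Beyond the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning, networked agents observe private data streams and pool their beliefs to identify one of finitely many hypotheses. For a binary Gaussian problem on a fixed graph, Scala, Carpentiero, Matta, and Sayed computed the limiting ratio between the error probability of an agent and that of the centralized Bayesian classifier. They left the non-Gaussian case open. We derive the exact ratio for general likelihoods, any number of hypotheses, and fixed or random networks. With two hypotheses and a fixed graph, the characterization needs no moment or smoothness condition. It reveals three effects that the Gaussian formula cannot show: the ratio can diverge, it can oscillate forever, and the true prior can be an arbitrarily poor initialization. We also obtain exact asymptotics for dependent agents. Finally, for $K=d^n$ identical agents with nonlattice log likelihood ratios, we prove that the de Bruijn network minimizes the worst-agent ratio among networks with neighborhoods of size at most $d$.

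**Index Terms:** Social learning, error probability, exact asymptotics, random networks.

## I. Introduction and Related Work

Social learning (SL) lets a group of agents solve a classification problem without a fusion center [2]–[4]. In each round, an agent updates its belief with a new observation and then takes a weighted geometric mean of the beliefs in its neighborhood. Under mild conditions, every agent eventually selects the correct hypothesis.

The first measure of how fast this happens is the error exponent. For independent agents and sufficiently light-tailed log likelihood ratios, traditional SL attains the centralized exponent if the combination matrix is doubly stochastic. The NB$^2$ strategy does the same for left-stochastic matrices [2], [5], [6]. On random networks, the centralized exponent is attained above a connectivity threshold [7], [8].

Equal exponents leave room for a large ratio between error probabilities. Three earlier works on this ratio are closest to ours.

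- Huang and Wang [6] bound it from above for binary problems with bounded, nonlattice log likelihood ratios and a reversible combination matrix.
- Scala *et al.* [1] find its limit for the binary Gaussian shift-in-mean problem. They pose the extension to other models as an open problem, and ask how the topology and the combination policy should be chosen.
- Carpentiero *et al.* [9] find the limiting ratio of an *ideal* classifier, which uses all the data that could have reached an agent. They allow several hypotheses, and assume a fixed graph and log likelihood ratios with densities and everywhere finite moment generating functions. Their result is a lower bound for all decentralized strategies, and they show that traditional SL does not attain it.

In this work we determine the ratio for the SL strategies themselves. Theorem 1 covers general likelihoods, including discrete and heavy-tailed ones, any number of hypotheses, and random networks. For two hypotheses, it gives a necessary and sufficient condition for all agents to have a bounded ratio. Theorem 2 treats dependent agents. Theorem 3 answers the design question of [1] for identical agents.

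Our starting point is the change of measure of Bahadur and Rao [11]. Related refined asymptotics appear in [6], [9], and, for adaptive networks, in [10]. The reduction to the least distinguishable pairs of hypotheses, and the weights $\omega$ used below, appear in [9]. The additional difficulty here is that SL misweights the recent observations. The resulting perturbation of the Bayesian statistic need not have exponential moments, does not respect a lattice, and may depend on a random network.

## II. Background and Notation

There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses, with prior $\pi$. Given $\theta$, agent $k$ observes samples $x_{k,1},x_{k,2},\ldots$ with density $\ell_k(\cdot|\theta)$ with respect to some $\sigma$-finite measure. The samples are independent and identically distributed (iid) over time. Except in Theorem 2, they are independent across agents. We write $\mathbf 1$ for the all-ones vector.

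**Assumption 1 (Prior and initial beliefs).** The prior $\pi$ and the deterministic initial beliefs $\mu_{k,0}$ are strictly positive. $\square$

**Assumption 2 (Likelihoods).** For each agent, the laws $\ell_k(\cdot|\theta)$, $\theta\in\Theta$, are mutually absolutely continuous. Any two hypotheses induce different laws for at least one agent. $\square$

Assumption 2 is weaker than its counterpart in [1], which requires finite Kullback–Leibler (KL) divergences.

### A. Network Graphs

At time $t$, agent $k$ gives weight $[A_t]_{jk}\ge0$ to agent $j$. The matrix $A_t$ is left-stochastic, that is, its columns sum to one. The Dobrushin coefficient of a left-stochastic matrix $B$ is

$$\delta(B)=\frac12\max_{k,l}\sum_{j=1}^K\big|[B]_{jk}-[B]_{jl}\big|\in[0,1].\tag{1}$$

It satisfies $\delta(BB')\le\delta(B)\delta(B')$ [13].

**Assumption 3 (Combination matrices).** The matrices $A_t$ are iid and independent of the hypothesis and the data. There is a deterministic, strictly positive probability vector $v$ with $A_tv=v$ almost surely. Moreover, $\mathbb E\,\delta(A_n\cdots A_1)<1$ for some $n$. $\square$

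This includes every fixed primitive matrix $A$, which is the setting of [1]. It also includes iid doubly stochastic matrices with positive diagonal and irreducible mean, such as Metropolis weights under random link failures. Define

$$B_\tau=A_\tau\cdots A_1,\qquad w_{jk,\tau}=\frac{[B_\tau]_{jk}}{v_j},\qquad \mathbf w_{k,\tau}=(w_{1k,\tau},\ldots,w_{Kk,\tau}).\tag{2}$$

**Lemma 1 (Convergence of the weights).** *There are constants $b$ and $\lambda<1$ such that $\|\mathbf w_{k,\tau}-\mathbf 1\|\le b\,\delta(B_\tau)$ and, almost surely, $\delta(B_\tau)=O(\lambda^\tau)$.*

*Proof:* The vector $v=B_\tau v$ is a convex combination of the columns of $B_\tau$, so $|[B_\tau]_{jk}-v_j|\le\delta(B_\tau)$. The sequence $\mathbb E\,\delta(B_\tau)$ is submultiplicative and eventually below one, so it decays geometrically. Markov's inequality and the Borel–Cantelli lemma give the second claim. $\blacksquare$

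### B. Learning Algorithms

The beliefs evolve according to

$$\psi_{k,t}(\theta)\propto\mu_{k,t-1}(\theta)\,\ell_k^{\gamma_k}(x_{k,t}|\theta),\qquad \mu_{k,t}(\theta)\propto\prod_{j=1}^K\psi_{j,t}(\theta)^{[A_t]_{jk}}.\tag{3}$$

Except in Theorem 2, we assume that

$$\gamma_jv_j=\alpha>0\quad\text{for all }j.\tag{4}$$

Traditional SL with doubly stochastic matrices has $\alpha=1/K$, and NB$^2$ has $\alpha=1$. As in [1], ties count as errors:

$$p_{k,t}=\sum_{\theta}\pi(\theta)\,\mathbb P_\theta\big[\mu_{k,t}(\theta')\ge\mu_{k,t}(\theta)\text{ for some }\theta'\ne\theta\big].\tag{5}$$

The benchmark $p_t^\star$ is the minimum error probability given all data up to time $t$. It is achieved by the maximum a posteriori (MAP) rule with any tie-breaking.

### C. Pairwise Quantities

Fix an ordered pair $(\theta,\theta')$ of distinct hypotheses, where $\theta$ is true. We suppress the pair from the notation. Let

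$$X_j=\log\frac{\ell_j(x_j|\theta')}{\ell_j(x_j|\theta)},\quad Y=\sum_jX_j,\quad \Lambda_j(u)=\log\mathbb E_\theta e^{uX_j},\quad\Lambda=\sum_j\Lambda_j.\tag{6}$$

Each $\Lambda_j$ is finite on $[0,1]$ and vanishes at both endpoints. It may equal $+\infty$ elsewhere. By Assumption 2, $\Lambda$ is strictly convex on its domain, so it has a unique minimizer $s\in(0,1)$.

Let $\sigma^2=\Lambda''(s)$, and let $C=-\Lambda(s)$ be the Chernoff information. Let $E$ be the minimum of $C$ over all pairs. The ordered pairs attaining it are called *dominant* and form the set $\mathcal D$.

The prior and the initial beliefs enter through

$$\xi=\log\frac{\pi(\theta)}{\pi(\theta')},\qquad \xi_{k,t}=\sum_j[B_t]_{jk}\log\frac{\mu_{j,0}(\theta)}{\mu_{j,0}(\theta')},\qquad \xi_{\rm net}=\sum_jv_j\log\frac{\mu_{j,0}(\theta)}{\mu_{j,0}(\theta')}.\tag{7}$$

The pair is *lattice* if $Y\in a+h\mathbb Z$ almost surely for some $a$ and $h>0$. We then take $h$ maximal. Define

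$$I_t(y)=\begin{cases}e^{-sy}/s&\text{for a nonlattice pair},\\[1mm] h\displaystyle\sum_{x\in ta+h\mathbb Z,\ x\ge y}e^{-sx}&\text{for a lattice pair}.\end{cases}\tag{8}$$

Finally, let $I_t^\circ(y)=\frac12[I_t(y)+I_t(y^+)]$, where $I_t(y^+)$ is the right limit.

## III. The Gap for General Decision Models

Consider two Gaussian hypotheses that differ in their means, with KL divergence $\Delta_j$ at agent $j$, and a fixed matrix $A$. The main theorem of [1] states that

$$\lim_{t\to\infty}\frac{p_{k,t}}{p_t^\star}=\exp\Big(\frac14\sum_{\tau\ge1}\sum_j(w_{jk,\tau}-1)^2\Delta_j\Big)\cosh\frac{\xi-\xi_{\rm net}/\alpha}{2}.\tag{9}$$

In general, the network acts on each ordered pair through the factor

$$G_k=\mathbb E\exp\Big\{\sum_{\tau\ge1}\sum_{j=1}^K\big[\Lambda_j(s\,w_{jk,\tau})-\Lambda_j(s)\big]\Big\}\in(0,\infty],\tag{10}$$

where the expectation is over the matrices. By Lemma 1, the tail of the series converges absolutely almost surely. Put

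$$\Gamma_k=\sum_{(\theta,\theta')\in\mathcal D}\omega\,G_k\,e^{s(\xi-\xi_{\rm net}/\alpha)},\qquad \omega\propto\frac{\pi(\theta)^{1-s}\pi(\theta')^s}{s\,\sigma},\tag{11}$$

with the weights $\omega$ normalized to sum to one over $\mathcal D$.

Lattice pairs require one more object. Under a law $\mathbb Q$, let the variables $X_{j,\tau}$ be independent of each other and of the matrices, with $X_{j,\tau}$ distributed as $X_j$ under $e^{sX_j-\Lambda_j(s)}d\mathbb P_\theta$. Set

$$R_k=\sum_{\tau\ge1}\sum_j(w_{jk,\tau}-1)X_{j,\tau}.\tag{12}$$

We say that the **finiteness condition** holds if $G_i<\infty$ for every ordered pair and every agent $i$. When the matrix is fixed, we require this only for the agent $i=k$ under study.

**Theorem 1 (Error probabilities for general problems).** *Let Assumptions 1–3 and (4) hold, and fix an agent $k$.*

*i) If $G_k=\infty$ for some dominant pair, then $p_{k,t}/p_t^\star\to\infty$.*

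*ii) If the dominant pairs are nonlattice, then $\liminf_tp_{k,t}/p_t^\star\ge\Gamma_k$. If the finiteness condition also holds, then*

$$\lim_{t\to\infty}\frac{p_{k,t}}{p_t^\star}=\Gamma_k.\tag{13}$$

*iii) Under the finiteness condition, with lattice pairs allowed, the ratio is bounded and*

$$\frac{p_{k,t}}{p_t^\star}=\frac{\sum_{\mathcal D}\pi(\theta)\,\sigma^{-1}\,\mathbb E_{\mathbb Q}I_t(\xi_{k,t}/\alpha-R_k)}{\sum_{\mathcal D}\pi(\theta)\,\sigma^{-1}\,I_t^\circ(\xi)}+o(1).\tag{14}$$

*Proof:* See Appendix B. $\blacksquare$

When $H=2$, both ordered pairs are dominant. For a fixed matrix, the theorem then covers every model allowed by Assumption 2. For random matrices, it shows that all agents have a bounded ratio if and only if the finiteness condition holds. When $H>2$, finiteness for the nondominant pairs serves only to make those pairs negligible, and we do not claim that it is necessary.

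For a fixed matrix, $G_k<\infty$ exactly when all the values $\Lambda_j(sw_{jk,\tau})$ are finite. This is a finite list of conditions, since $sw_{jk,\tau}<1$ for large $\tau$.

The product form of (9) survives in the binary case, with one new term.

**Corollary 1 (Binary problems).** *Let $H=2$ and let the hypotheses of (13) hold. Let $s,\Lambda_j,G_k,\xi,\xi_{\rm net}$ refer to $(\theta_1,\theta_2)$, and let $\widetilde G_k$ be the factor (10) for $(\theta_2,\theta_1)$. Define*

$$\varepsilon_k=(1-s)\log G_k+s\log\widetilde G_k,\quad \beta_k=\log\frac{G_k}{\widetilde G_k},\quad\chi_s(u)=(1-s)e^{su}+se^{-(1-s)u}.\tag{15}$$

*Then*

$$\lim_{t\to\infty}\frac{p_{k,t}}{p_t^\star}=e^{\varepsilon_k}\,\chi_s\big(\xi-\xi_{\rm net}/\alpha+\beta_k\big).\tag{16}$$

*Proof:* Reversing the pair replaces $\Lambda_j(u)$ by $\Lambda_j(1-u)$ and $s$ by $1-s$. It preserves $\sigma$ and changes the signs of $\xi$ and $\xi_{\rm net}$. The two weights in (11) are therefore $1-s$ and $s$. Now substitute $G_k=e^{\varepsilon_k+s\beta_k}$ and $\widetilde G_k=e^{\varepsilon_k-(1-s)\beta_k}$. $\blacksquare$

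In the Gaussian case, $\Lambda_j(u)=\Delta_ju(u-1)$, so $s=1/2$ and $\beta_k=0$. Since $\chi_{1/2}(u)=\cosh(u/2)$, formula (16) reduces to (9) for a fixed matrix.

### A. Network Error

For a fixed matrix, (15) gives $\varepsilon_k=\sum_{\tau,j}F_j(w_{jk,\tau})$, where

$$F_j(w)=(1-s)\Lambda_j(sw)+s\Lambda_j\big(1-(1-s)w\big)-\Lambda_j(s).\tag{17}$$

The first two arguments average to $s$ under the weights $1-s$ and $s$. By convexity, $F_j\ge0$. If agent $j$ is informative, that is, if its two likelihoods differ, then $F_j$ vanishes only at $w=1$.

Following [9], let $d_{jk}$ be the number of hops from $j$ to $k$ minus one, with $d_{kk}=0$. Since $w_{jk,\tau}=0$ for $\tau\le d_{jk}$ and $F_j(0)=-\Lambda_j(s)$,

$$\varepsilon_k=-\sum_jd_{jk}\Lambda_j(s)+\sum_j\sum_{\tau>d_{jk}}F_j(w_{jk,\tau}).\tag{18}$$

The first term is the logarithm of the fundamental limit in [9]. It accounts for the data that have not yet arrived. The second term is the exact additional cost of misweighting the data that have arrived. It vanishes if and only if $[A^\tau]_{jk}=v_j$ for every informative $j$ and every $\tau>d_{jk}$.

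### B. Prior Knowledge and Initialization

The function $\chi_s$ has minimum value $1$, attained only at $0$. The best initialization for agent $k$ thus satisfies $\xi_{\rm net}/\alpha=\xi+\beta_k$.

In particular, NB$^2$ initialized at the true prior pays the extra factor $\chi_s(\beta_k)$. This factor equals one in (9), but it can be arbitrarily large, as Example 1 will show. The reason is that misweighting may increase one type of error much more than the other.

An agent that knows the required correction can apply it privately. Indeed, adding a constant to its log belief ratio just before deciding has the same effect on its decision as adding that constant to all initial log belief ratios.

### C. Dependent Agents

If the agents are dependent or (4) fails, the recursion (3) need not attain the centralized exponent. We can still evaluate $p_{k,t}$ itself. For each ordered pair, redefine

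$$\Phi(\mathbf z)=\log\mathbb E_\theta\exp\Big(\sum_jz_j\gamma_jv_jX_j\Big),\qquad Y=\sum_j\gamma_jv_jX_j,\qquad\Lambda(u)=\Phi(u\mathbf 1).$$

**Theorem 2 (Dependent agents and arbitrary update weights).** *Let Assumptions 1–3 hold, with arbitrary dependence across agents and arbitrary $\gamma_j>0$. Suppose that:*

- *for each pair, $Y$ is nonlattice, and there is $s>0$ such that $\Phi$ is finite near $s\mathbf 1$ and $\Lambda'(s)=0$;*
- *for each $\theta$, the variables $Y$ of two different alternatives $\theta'$ are not positive multiples of each other (a void requirement if $H=2$).*

*Define $\sigma,C,E,\mathcal D$ from $\Lambda$ as before, and let $G_k=\mathbb E\exp\sum_{\tau\ge1}[\Phi(s\mathbf w_{k,\tau})-\Phi(s\mathbf 1)]$. Under the finiteness condition,*

$$p_{k,t}=(1+o(1))\,\frac{e^{-Et}}{\sqrt{2\pi t}}\sum_{(\theta,\theta')\in\mathcal D}\frac{\pi(\theta)}{s\,\sigma}\,G_k\,e^{-s\xi_{\rm net}}.\tag{19}$$

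*Proof:* See Appendix C. $\blacksquare$

## IV. Optimal Topology and Combination Policy

We return to independent agents, and suppose that each may combine at most $d\ge2$ beliefs per round, counting its own if it is used.

For $K=d^n$, label the agents $0,\ldots,K-1$. The *de Bruijn matrix* has $[A]_{jk}=1/d$ if $j\equiv dk+r\pmod K$ for some $0\le r<d$, and zero entries elsewhere. Delvenne, Carli, and Zampieri [12] showed that it is optimal for average consensus. It is also optimal for the decision problem, whatever the common likelihood model.

**Theorem 3 (Optimal network for identical agents).** *Let Assumptions 1–3 and (4) hold. Suppose that all agents have the same likelihoods and that the dominant pairs are nonlattice. For each ordered pair, set*

$$G^{\min}=\exp\sum_{\tau\ge1}\big[n_\tau\Lambda_1(sK/n_\tau)-K\Lambda_1(s)\big],\qquad n_\tau=\min\{d^\tau,K\}.\tag{20}$$

*If every column of $A_t$ has at most $d$ nonzero entries, then*

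$$\max_k\,\liminf_{t\to\infty}\frac{p_{k,t}}{p_t^\star}\ \ge\ \sum_{\mathcal D}\omega\,G^{\min}e^{s(\xi-\xi_{\rm net}/\alpha)}.\tag{21}$$

*If $K=d^n$ and $G^{\min}<\infty$ for all ordered pairs, then under the de Bruijn matrix the ratio of every agent converges to the right-hand side of (21).*

*Proof:* Fix a pair, a realization of the matrices, and $\tau$. The function $f(w)=\Lambda_1(sw)$ is convex with $f(0)=0$, so $f(w)/w$ is nondecreasing for $w>0$.

Each column of $B_\tau$ has at most $n_\tau$ nonzero entries. Hence
$$N=\sum_{(j,k):\,w_{jk,\tau}>0}v_k\le n_\tau.$$
Moreover, $B_\tau v=v$ gives $\sum_{j,k}v_kw_{jk,\tau}=K$. Applying Jensen's inequality to the nonzero entries,
$$\sum_kv_k\sum_jf(w_{jk,\tau})\ge Nf(K/N)\ge n_\tau f(K/n_\tau).$$

Subtract $Kf(1)$ and sum over $\tau$. Using the convexity of the exponential and taking expectations, we obtain $\sum_kv_kG_k\ge G^{\min}$. Since $\max_k\Gamma_k\ge\sum_kv_k\Gamma_k$, Theorem 1-ii) gives (21).

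For the de Bruijn matrix and $\tau\le n$, induction shows that column $k$ of $A^\tau$ is uniform on the residues $d^\tau k+r$, $0\le r<d^\tau$. Thus $A^\tau=\mathbf 1\mathbf 1^{\top}/K$ for $\tau\ge n$, and Assumption 3 holds with $v=\mathbf 1/K$. The vector $\mathbf w_{k,\tau}$ has $n_\tau$ entries equal to $K/n_\tau$, and the rest are zero. Therefore $G_k=G^{\min}$, and (13) applies. $\blacksquare$

The values of $\xi_{\rm net}/\alpha$ of any competing network can be reproduced on the de Bruijn network: keep $\alpha$ and use the common initial belief proportional to $\prod_j\mu_{j,0}^{v_j}$. Thus neither randomized links nor a nonuniform vector $v$ can improve on it.

In the binary Gaussian case, $E=K\Delta_1/4$, and for $K=d^n$ formula (20) becomes
$$\log G^{\min}=E\Big(\frac{K-1}{d-1}-n\Big).$$
On the same graph, the first term of (18) is at most $E(n-1)$. For fixed $d$, even the best SL network therefore lags the centralized classifier by order $K$ rounds, while the ideal classifier of [9] lags by fewer than $\log_dK$ rounds.

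## V. Illustrative Examples

**Example 1 (Unbounded gap and poor initialization).** Let every agent observe exponential variables with rate $2$ under $\theta_1$ and rate $1$ under $\theta_2$. Both KL divergences are finite. We have
$$\Lambda_1(u)=-u\log2+\log\frac{2}{2-u}\quad(u<2),\qquad s=2-\frac1{\log2}\approx0.557,$$
and $\Lambda_1(u)=\infty$ for $u\ge2$. Hence $G^{\min}=\infty$ once $K/d\ge2/s\approx3.59$. On a ring with at least $11$ agents, every combination policy satisfying Assumption 3 leaves some agent with $p_{k,t}/p_t^\star\to\infty$.

Next take $K=4$ and $A=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\mathbf 1^\top/4$, so that $w_{kk,1}=1+3\lambda$. As $\lambda\uparrow(2/s-1)/3\approx0.863$, the factor $G_k$ diverges while $\widetilde G_k$ stays bounded. Thus $\beta_k\to\infty$, and the cost $\chi_s(\beta_k)$ of initializing NB$^2$ at the true prior grows without bound. $\square$

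**Example 2 (The limit need not exist).** Use the de Bruijn matrix with $K=4$ and $d=2$, with uniform prior and initial beliefs. Only agent $0$ is informative. It observes a binary hypothesis through a binary symmetric channel with crossover probability $q\in(0,1/2)$.

Since $w_{01,1}=0$ and $w_{01,\tau}=1$ for $\tau\ge2$, agent $1$ takes a majority vote of the first $t-1$ bits. For even $t$, this vote is also a MAP rule for all $t$ bits, so $p_{1,t}=p^\star_{t-1}=p_t^\star$. For odd $t$, we have $p_{1,t}\ge p_{t-1}^\star=p_{t-2}^\star$, and (35) below gives
$$\frac{p_{t-2}^\star}{p_t^\star}\to e^{2E}=\frac1{4q(1-q)}>1.$$
The ratio therefore has no limit, and the dependence on $t$ in (14) cannot be removed. $\square$

**Example 3 (Random outages).** Consider identical agents and the binary Gaussian problem on the switching network of [7]. Here $A_t=\mathrm{Id}$ with probability $q<1$, and $A_t=\mathbf 1\mathbf 1^\top/K$ otherwise. Each index $\tau$ with $B_\tau=\mathrm{Id}$ contributes $(K-1)E$ to the series in (10), and the number of such indices is geometric. Hence
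$$\lim_{t\to\infty}\frac{p_{k,t}}{p_t^\star}=\frac{1-q}{1-qe^{(K-1)E}}\,\cosh\frac{\xi-\xi_{\rm net}/\alpha}{2}\qquad\text{if }q<e^{-(K-1)E}.$$
The ratio diverges for all other $q$, including the threshold value. $\square$

## VI. Conclusion

We extended the exact comparison between social learning and centralized Bayesian classification to general likelihoods, multiple hypotheses, and random networks. In the nonlattice case, the network enters through one explicit factor for each ordered pair of hypotheses. For binary problems, these factors determine whether the gap is bounded and which initialization is best. For identical agents, they can be minimized exactly when the network size is a power of the neighborhood size. The optimal network for heterogeneous agents remains open, as does the weakest condition on the nondominant pairs when $H>2$.

## Appendix A: Auxiliary Results

Let $\mathbf X=(X_1,\ldots,X_K)$ be a random vector under a law $\mathbb P$. Set $\Phi(\mathbf z)=\log\mathbb Ee^{\mathbf z\cdot\mathbf X}$ and $Y=\mathbf 1\cdot\mathbf X$. Throughout this appendix we assume the following.

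- **(C1)** For some $s>0$, $\Phi$ is finite near $s\mathbf 1$. With $C=-\Phi(s\mathbf 1)$, the variable $Y$ has mean zero and variance $\sigma^2>0$ under $d\mathbb Q=e^{sY+C}d\mathbb P$.
- **(C2)** Either $Y$ is nonlattice, or the entries of $\mathbf X$ are independent and each is nonconstant or zero.

Let $\mathbf X_1,\mathbf X_2,\ldots$ be iid copies of $\mathbf X$ under either law. Put $S_t=\sum_{\tau\le t}\mathbf 1\cdot\mathbf X_\tau$ and $\kappa_t=\sigma\sqrt{2\pi t}$. For an event $\mathcal E$ determined by the first $t$ copies,

$$\mathbb P[\mathcal E]=e^{-Ct}\,\mathbb E_{\mathbb Q}[e^{-sS_t};\mathcal E].\tag{22}$$

The letter $b$ denotes positive constants that may change from line to line. From (8), uniformly in $t$ and $y$,

$$b^{-1}e^{-sy}\le I_t(y^+)\le I_t(y)\le b\,e^{-sy}.\tag{23}$$

We use three classical results. Let $g_n(x)=e^{-x^2/(2n\sigma^2)}$.

- *Gnedenko's theorem* [14]. If $Y$ is lattice with maximal span $h$, then $\kappa_n\mathbb Q[S_n=x]=h\,g_n(x)+o(1)$, uniformly in $x\in na+h\mathbb Z$.
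- *Stone's theorem* [15]. If $Y$ is nonlattice, then for each $\eta>0$, $\kappa_n\mathbb Q[x\le S_n<x+\eta]=\eta\,g_n(x)+o(1)$, uniformly in $x\in\mathbb R$.
- *Lévy's theorem* [16]. Suppose that a series of independent discrete variables converges almost surely, and let $q_i$ be the largest point mass of its $i$th term. If $\prod_iq_i=0$, the sum has no atoms.

**Lemma 2 (Uniform tail estimate).** *We have*

$$\kappa_n\mathbb E_{\mathbb Q}[e^{-sS_n};S_n\ge y]=g_n(y)I_n(y)+r_n(y)e^{-sy},\qquad\sup_y|r_n(y)|\to0.\tag{24}$$

*The same holds with $S_n>y$ and $I_n(y^+)$.*

*Proof:* Note that $|g_n(x)-g_n(y)|\le|x-y|/(\sigma\sqrt n)$. In the lattice case, multiply Gnedenko's estimate by $e^{-sx}$ and sum over the lattice points $x\ge y$, or $x>y$.

In the nonlattice case, split $[y,\infty)$ into cells of length $\eta$. The left-hand side of (24), multiplied by $e^{sy}$, lies between $e^{-s\eta}T$ and $T$, where
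$$T=\sum_{i\ge0}e^{-si\eta}\kappa_n\mathbb Q[i\eta\le S_n-y<(i+1)\eta]=\frac{\eta\,g_n(y)}{1-e^{-s\eta}}+o(1)$$
uniformly in $y$. Let $n\to\infty$ and then $\eta\to0$. Stone's theorem also gives $\sup_y\kappa_n\mathbb Q[S_n=y]\to0$, which handles the strict inequality. $\blacksquare$

From now on, $t\ge2$ and $m=\lfloor\sqrt t\rfloor$. Let the threshold $y$ be a function of $\mathbf X_1,\ldots,\mathbf X_m$. Condition on these variables, apply (24) to $S_t-S_m$, and use the identity $e^{-sS_m}I_{t-m}(y-S_m)=I_t(y)$. This gives

$$\kappa_t\mathbb E_{\mathbb Q}[e^{-sS_t};S_t\ge y]=\frac{\kappa_t}{\kappa_{t-m}}\mathbb E_{\mathbb Q}\big[g_{t-m}(y-S_m)I_t(y)+r_{t-m}(y-S_m)e^{-sy}\big].\tag{25}$$

We draw two consequences. First, (25) is always at most $b\,\mathbb E_{\mathbb Q}e^{-sy}$. Second, suppose that the thresholds $y=y_t$ are tight and that $e^{-sy_t}$ is uniformly integrable. Since $\mathbb E_{\mathbb Q}S_m^2=o(t)$, the factor $g_{t-m}(y_t-S_m)$ tends to one in probability. Then (25) equals $\mathbb E_{\mathbb Q}I_t(y_t)+o(1)$.

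**Lemma 3 (Deterministic weights).** *Let $\|\mathbf w_\tau-\mathbf 1\|=O(\lambda^\tau)$ with $\lambda<1$, and let $c_t$ be bounded. Define $\phi(\mathbf w)=e^{\Phi(s\mathbf w)-\Phi(s\mathbf 1)}$ and*
$$R_t=\sum_{\tau\le t}(\mathbf w_\tau-\mathbf 1)\cdot\mathbf X_\tau,\qquad M_t=\prod_{\tau\le t}\phi(\mathbf w_\tau),\qquad Z_t=\kappa_te^{Ct}\,\mathbb P[S_t+R_t\ge c_t].$$
*Then $R_t\to R$ almost surely under $\mathbb Q$, and $M_t\to M=\mathbb E_{\mathbb Q}e^{sR}\in(0,\infty]$. If $M<\infty$, then $Z_t=\mathbb E_{\mathbb Q}I_t(c_t-R)+o(1)$. If $M=\infty$, then $Z_t\to\infty$.*

*Proof:* **Step 1: convergence of the perturbation.** By (C1), $\mathbb E_{\mathbb Q}\|\mathbf X\|<\infty$. Hence $R_t$ converges almost surely, and $\mathbb E_{\mathbb Q}|R_t-R_m|=O(\lambda^m)$. By independence, $\mathbb E_{\mathbb Q}e^{sR_t}=M_t$.

The function $\Phi$ is Lipschitz near $s\mathbf 1$. For a sufficiently large fixed $n$, the products
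$$\mathbb E_{\mathbb Q}e^{2s(R_t-R_n)}=\prod_{n<\tau\le t}\phi(2\mathbf w_\tau-\mathbf 1)$$
are therefore bounded in $t$. Thus $e^{s(R_t-R_n)}$ converges in $L^1$. Since it is independent of $R_n$, we get $M_t\to\mathbb E_{\mathbb Q}e^{sR}$, finite or not. If $M<\infty$, we also get $e^{sR_t}\to e^{sR}$ in $L^1$, so these variables are uniformly integrable.

**Step 2: truncation.** Let $M<\infty$. Under the probability law $e^{sR_t}d\mathbb Q/M_t$, each $\mathbf X_\tau$ with $\tau\le t$ has law proportional to $e^{s\mathbf w_\tau\cdot\mathbf X}d\mathbb P$. By (C1), there is $\rho>0$ such that the mean of $\|\mathbf X_\tau\|$ under this law is at most $b$ whenever $\|\mathbf w_\tau-\mathbf 1\|\le\rho$. For every other $\tau$, we have $1\le\|\mathbf w_\tau-\mathbf 1\|/\rho$. The subadditivity of $\min\{1,|\cdot|\}$ now gives

$$\mathbb E_{\mathbb Q}\big[e^{sR_t}\min\{1,|R_t-R_m|\}\big]\le bM_t\sum_{\tau=m+1}^t\|\mathbf w_\tau-\mathbf 1\|,\tag{26}$$

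where $b$ depends only on the law of $\mathbf X$.

Fix $\eta\in(0,1]$ and set $Z_t^\pm=\kappa_t\mathbb E_{\mathbb Q}[e^{-sS_t};S_t\ge c_t-R_m\mp\eta]$. Apply (22) and split according to whether $|R_t-R_m|\le\eta$. On the event defining $Z_t$, we have $e^{-sS_t}\le e^{s(R_t-c_t)}$, so (26) yields

$$Z_t\le Z_t^++\frac{b\,\kappa_te^{-sc_t}}{\eta}\,M_t\sum_{\tau=m+1}^t\|\mathbf w_\tau-\mathbf 1\|.\tag{27}$$

On the event defining $Z_t^-$, we have $e^{-sS_t}\le e^{s(R_m-c_t)}$. Since $R_m$ is independent of $R_t-R_m$,

$$Z_t\ge Z_t^--\kappa_te^{-sc_t}M_m\,\mathbb Q[|R_t-R_m|>\eta].\tag{28}$$

Both remainders are $O(\sqrt t\,\lambda^m)=o(1)$. By Step 1 and the second consequence of (25),

$$Z_t^\pm=\mathbb E_{\mathbb Q}I_t(c_t-R_m\mp\eta)+o(1).\tag{29}$$

**Step 3: removing $\eta$.** In the nonlattice case, the expectation in (29) equals $e^{\pm s\eta}e^{-sc_t}M_m/s$. Letting $t\to\infty$ and then $\eta\to0$ proves the claim.

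In the lattice case, the entries of $\mathbf X$ are independent under $\mathbb Q$ as well. They are discrete because their sum is. If only finitely many terms $(w_{j,\tau}-1)X_{j,\tau}$ are not identically zero, then $R_m=R_t=R$ for large $t$, and (25) with $y=c_t-R$ proves the claim directly.

Otherwise, by (C2), infinitely many terms have largest point mass at most some common $q<1$. By Lévy's theorem, $R$ has no atoms. Its law modulo $h$ is then atomless on a compact circle, so
$$\sup_x\mathbb Q\big[\operatorname{dist}(R,x+h\mathbb Z)\le2\eta\big]\to0\qquad\text{as }\eta\to0.$$
The variables $I_t(c_t-R_m\mp\eta)$ and $I_t(c_t-R)$ coincide unless $|R-R_m|>\eta$ or $c_t-R$ lies within $2\eta$ of $ta+h\mathbb Z$. By (23) and Step 1, they are uniformly integrable over $t$ and $\eta\le1$. The difference of their expectations therefore vanishes as $t\to\infty$ and then $\eta\to0$. Together with (27)–(29), this proves the claim.

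**Step 4: divergence.** Let $M=\infty$. Fix $L>0$ and take $y_t=c_t-\min\{R_m,L\}+1$. The argument for (28) gives
$$Z_t\ge\kappa_t\mathbb E_{\mathbb Q}[e^{-sS_t};S_t\ge y_t]-\kappa_te^{s(L-c_t)}\mathbb Q[|R_t-R_m|>1].$$
The last term vanishes, and $e^{-sy_t}$ is bounded. By (25) and (23), $\liminf_tZ_t\ge b^{-1}\mathbb E_{\mathbb Q}e^{s\min\{R,L\}}$, with $b$ independent of $L$. Let $L\to\infty$. $\blacksquare$

We now let the matrices satisfy Assumption 3, independently of the $\mathbf X_\tau$, and write $\mathcal A$ for the $\sigma$-field they generate. For each agent $i$, put
$$M_{i,n}=\prod_{\tau\le n}\phi(\mathbf w_{i,\tau}),\qquad G_i=\mathbb EM_{i,\infty}.$$
Form $R_t$ and $R$ with the weights $\mathbf w_{k,\tau}$. Let $c_t$ be $\mathcal A$-measurable and bounded by a deterministic constant, and set $\mathcal E_t=\{S_t+R_t\ge c_t\}$.

**Lemma 4 (Random weights).** *If $G_k=\infty$, then $\kappa_te^{Ct}\mathbb P[\mathcal E_t]\to\infty$. Suppose instead that $G_i<\infty$ for all $i$, or that the matrix is fixed and $G_k<\infty$. Then the variables $Z_t=\kappa_te^{Ct}\mathbb P[\mathcal E_t|\mathcal A]$ are uniformly integrable, and*

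$$\kappa_te^{Ct}\,\mathbb P[\mathcal E_t]=\mathbb E_{\mathbb Q}I_t(c_t-R)+o(1)=O(1).\tag{30}$$

*Proof:* By Lemma 1, Lemma 3 applies conditionally on $\mathcal A$. By (23), the variable $\widehat Z_t=\mathbb E_{\mathbb Q}[I_t(c_t-R)|\mathcal A]$ lies between $b^{-1}M_{k,\infty}$ and $bM_{k,\infty}$. Hence $\liminf_tZ_t\ge b^{-1}M_{k,\infty}$ almost surely, and Fatou's lemma proves the first claim.

For a fixed matrix, the second claim is Lemma 3. Assume then that all $G_i$ are finite. Since $Z_t-\widehat Z_t\to0$ almost surely and $\widehat Z_t\le bM_{k,\infty}$, it suffices to prove that $Z_t$ is uniformly integrable.

Write $\delta_n=\delta(B_n)$, which is nonincreasing in $n$, and $\overline M_n=\max_iM_{i,n}$. Use (27) with $\eta=1$, the first consequence of (25), and Lemma 1. With a deterministic $b$, we get

$$Z_t\le b\,\overline M_m+b\,t^{3/2}\,\overline M_t\,\delta_m.\tag{31}$$

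*The first term is uniformly integrable.* By convexity,
$$\log\phi(\mathbf w)\ge s\nabla\Phi(s\mathbf 1)\cdot(\mathbf w-\mathbf 1)\ge-b\|\mathbf w-\mathbf 1\|.$$
It follows that $M_{i,\infty}\ge M_{i,n}U_n$, where
$$U_n=\exp\Big\{-b\sum_{l\ge1}\delta(A_{n+l}\cdots A_{n+1})\Big\}.$$
The variable $U_n$ is almost surely positive and independent of $A_1,\ldots,A_n$, and its law does not depend on $n$. Therefore

$$M_{i,n}\le b\,\mathbb E[M_{i,\infty}\mid A_1,\ldots,A_n].\tag{32}$$

Conditional expectations of an integrable variable are uniformly integrable. Hence so is the sequence $\overline M_n$.

*The second term vanishes in mean.* For $\tau>n$, column $i$ of $B_\tau$ is a convex combination of the columns of $A_\tau\cdots A_{n+1}$. Its coefficients form column $i$ of $B_n$ and do not depend on $\tau$. The convexity of $\log\phi$ thus gives
$$\overline M_{n+l}\le\overline M_n\,\overline M_l',$$
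where a prime denotes the same quantity computed from $A_{n+1},A_{n+2},\ldots$. Likewise, $\delta_{n+l}\le\delta_n\delta_l'$.

By independence, $u_n=\mathbb E[\overline M_n\delta_n]$ satisfies $u_{n+l}\le u_nu_l$. Uniform integrability and $\delta_n\to0$ imply $u_n\to0$, so $u_n$ decays geometrically. Consequently,
$$t^{3/2}\,\mathbb E[\overline M_t\delta_m]\le t^{3/2}\,u_m\,\sup_l\mathbb E\overline M_l\to0.$$
Both terms of (31) are therefore uniformly integrable. $\blacksquare$

**Lemma 5 (Simultaneous errors).** *Let $\mathbf X^{(1)}$ and $\mathbf X^{(2)}$ be jointly distributed vectors satisfying (C1)–(C2) with the same $C$. Suppose that $s^{(1)}Y^{(1)}$ and $s^{(2)}Y^{(2)}$ are not almost surely equal. Build $\mathcal E_t^{(1)}$ and $\mathcal E_t^{(2)}$ from iid copies of the pair and the same matrices. If $G_k<\infty$ for both vectors, then*
$$\sqrt t\,e^{Ct}\,\mathbb P\big[\mathcal E_t^{(1)}\cap\mathcal E_t^{(2)}\,\big|\,\mathcal A\big]\to0\quad\text{almost surely}.$$
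*If both vectors satisfy the hypothesis of (30), the convergence also holds in mean.*

*Proof:* By the Cauchy–Schwarz inequality,
$$\Psi(\mathbf w):=\log\mathbb E\exp\Big\{\tfrac12\mathbf w\cdot\big(s^{(1)}\mathbf X^{(1)}+s^{(2)}\mathbf X^{(2)}\big)\Big\}\le\tfrac12\Phi^{(1)}(s^{(1)}\mathbf w)+\tfrac12\Phi^{(2)}(s^{(2)}\mathbf w).$$
The convex function $\Psi$ is thus finite and continuous near $\mathbf 1$. Almost surely, it is also finite at every $\mathbf w_{k,\tau}$.

Equality at $\mathbf w=\mathbf 1$ would make $e^{s^{(1)}Y^{(1)}}$ and $e^{s^{(2)}Y^{(2)}}$ proportional. Both have mean $e^{-C}$, so they would be equal, which is excluded. Hence $\Psi(\mathbf 1)<-C$.

By Markov's inequality, the conditional probability of the intersection is at most
$$b\exp\sum_{\tau\le t}\Psi(\mathbf w_{k,\tau})=e^{t\Psi(\mathbf 1)+o(t)}.$$
This proves the first claim. The normalized probability is also at most $bZ_t^{(1)}$, so the uniform integrability in Lemma 4 gives the second claim. $\blacksquare$

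## Appendix B: Proof of Theorem 1

**Reduction to Appendix A.** Fix an ordered pair and take $\mathbb P=\mathbb P_\theta$. The vector in (6) has $\Phi(\mathbf z)=\sum_j\Lambda_j(z_j)$, which is finite on $[0,1]^K$. Thus (C1) holds. So does (C2), because a constant log likelihood ratio must be zero.

Let $X_{j,t}$ be the log likelihood ratio of $x_{j,t}$. Iterating (3) gives

$$\log\frac{\mu_{k,t}(\theta')}{\mu_{k,t}(\theta)}=\sum_{\tau=1}^t\sum_j[A_{t-\tau+1}\cdots A_t]_{jk}\,\gamma_jX_{j,t-\tau+1}-\sum_j[A_1\cdots A_t]_{jk}\log\frac{\mu_{j,0}(\theta)}{\mu_{j,0}(\theta')}.\tag{33}$$

Reversing the order of the first $t$ rounds preserves the joint law of the data and the matrices. By (4), it turns (33) into $\alpha(S_t+R_t)-\xi_{k,t}$, simultaneously for all $\theta'$. The pairwise error event is therefore $\mathcal E_t$ with $c_t=\xi_{k,t}/\alpha$, and the limit $R$ is the variable in (12).

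Next we check that Lemma 5 applies to two distinct dominant pairs with the same true hypothesis. If $s^{(1)}Y^{(1)}=s^{(2)}Y^{(2)}$, then $Y^{(2)}=cY^{(1)}$ for some $c>0$, so $\Lambda^{(1)}(c)=\Lambda^{(2)}(1)=0$. By strict convexity, the only zeros of $\Lambda^{(1)}$ are $0$ and $1$. Hence $c=1$, and the two alternatives have the same joint likelihood. This contradicts Assumption 2.

**The decentralized error.** Assume the finiteness condition. By (30), each nondominant pair contributes $o(e^{-Et}/\sqrt t)$ to (5). By Lemma 5, so does each intersection of two dominant error events. The union bound, Bonferroni's inequality, and (30) give

$$\sqrt{2\pi t}\,e^{Et}p_{k,t}=\sum_{\mathcal D}\frac{\pi(\theta)}{\sigma}\,\mathbb E_{\mathbb Q}I_t(\xi_{k,t}/\alpha-R_k)+o(1),\tag{34}$$

and the right-hand side is bounded.

**The centralized error.** Break MAP ties by a fixed ordering of $\Theta$. Then $\theta'$ is preferred to $\theta$ on the event $\{S_t\ge\xi\}$ or $\{S_t>\xi\}$, depending on the ordering. Lemma 2 with $y=\xi$ evaluates these probabilities. Lemma 5 with $A_t=v\mathbf 1^\top$, for which all weights equal one, shows that the intersections are negligible.

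Reversing the ordering exchanges strict and weak inequalities and leaves $p_t^\star$ unchanged. Averaging the two expansions yields

$$\sqrt{2\pi t}\,e^{Et}p_t^\star=\sum_{\mathcal D}\frac{\pi(\theta)}{\sigma}\,I_t^\circ(\xi)+o(1).\tag{35}$$

By (23), this sum is bounded above and away from zero. No finiteness condition is needed for (35).

**Parts iii) and i).** Dividing (34) by (35) proves iii). For i), note that $p_{k,t}\ge\pi(\theta)\mathbb P_\theta[\mathcal E_t]$ for every pair, and combine the first claim of Lemma 4 with (35).

**Part ii).** For nonlattice dominant pairs, the sum in (35) equals
$$\sum_{\mathcal D}\frac{\pi(\theta)e^{-s\xi}}{s\sigma}=\sum_{\mathcal D}\frac{\pi(\theta)^{1-s}\pi(\theta')^s}{s\sigma}.$$
The variables $\xi_{k,t}$ are bounded and tend to $\xi_{\rm net}$ almost surely. If $G_k<\infty$, dominated convergence gives

$$\mathbb E_{\mathbb Q}I_t(\xi_{k,t}/\alpha-R_k)=\frac1s\,\mathbb E\big[e^{-s\xi_{k,t}/\alpha}M_{k,\infty}\big]\to\frac{G_k}{s}\,e^{-s\xi_{\rm net}/\alpha}.\tag{36}$$

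Substituting into (14) proves (13).

It remains to prove the lower bound without the finiteness condition. By i), we may assume that $G_k<\infty$ for the dominant pairs. Keep only these pairs in (5), and condition on $\mathcal A$ in the time-reversed representation. By Lemma 3 and the almost-sure part of Lemma 5, the resulting conditional probability, multiplied by $\sqrt{2\pi t}\,e^{Et}$, converges almost surely to
$$\sum_{\mathcal D}\frac{\pi(\theta)}{s\sigma}\,M_{k,\infty}\,e^{-s\xi_{\rm net}/\alpha}.$$
Fatou's lemma and (35) give $\liminf_tp_{k,t}/p_t^\star\ge\Gamma_k$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Apply Appendix A to the vector with entries $\gamma_jv_jX_j$. The first hypothesis of the theorem gives (C1) and (C2). Identity (33) uses neither (4) nor independence across agents. After time reversal, it identifies the pairwise error event with $\mathcal E_t$ for $c_t=\xi_{k,t}$.

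The second hypothesis allows us to apply Lemma 5 to any two dominant pairs with the same true hypothesis. The derivations of (34) and (36) therefore hold with $\xi_{k,t}$ and $\xi_{\rm net}$ in place of $\xi_{k,t}/\alpha$ and $\xi_{\rm net}/\alpha$. Together they give (19). $\blacksquare$
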